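# Where Can an Algorithm for Fixed Point Problems and Equilibrium Problems Have a Rate of Convergence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a common solution of a pseudomonotone, Lipschitz-type, weakly upper semicontinuous equilibrium problem and a fixed point problem for a demiclosed quasi-nonexpansive mapping in a separable Hilbert space. When the solution is the origin, Hieu's hybrid algorithm converges at a rate which does not depend on the data. We determine the sets $K$ on which a method that evaluates the data pointwise, deterministically or at random, can have a rate valid for all problems whose unique solution lies in $K$. A rate with a problem-dependent constant is possible exactly when countably many lines cover $K$. An error bound depending only on the solution is possible exactly when all but countably many points of $K$ are collinear. The sets admitting one common error bound are also characterized. In dimension at least two, a method which always finds the minimum-norm solution has no rate at any point other than the origin.

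**Keywords:** equilibrium problem, fixed point problem, extragradient method, rate of convergence, superefficiency.

**AMS Subject Classification:** 65J15; 47H09; 47J25; 68Q17.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for a bifunction $f:H\times H\to\mathbb R$ asks for

$$x^*\in C\quad\text{with}\quad f(x^*,y)\ge0\quad\text{for all }y\in C.$$

Its solution set is written $EP(f,C)$. Given also a mapping $U:H\to H$, we look for a point of $\Omega=EP(f,C)\cap Fix(U)$. For this purpose Hieu [7] joined the extragradient method [13] to a modified Mann step:

$$
\begin{aligned}
y_n&=\operatorname{prox}_{\lambda_nf(x_n,\cdot)}(x_n),\qquad z_n=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(x_n),\\
x_{n+1}&=(1-\alpha_n-\beta_n)z_n+\beta_nUz_n .
\end{aligned}\tag{1.1}
$$

He proved that the iterates converge strongly to the minimum-norm solution $p^\dagger=P_\Omega(0)$, and he tested the method on three problems. In all three the solution is $0$.

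The origin is a special point for (1.1). If $0\in\Omega$ and $\alpha_n+\beta_n\le1$, then inequalities (3.4) and (3.5) of [7] give

$$\|x_n\|\le\|x_0\|\prod_{k<n}(1-\alpha_k).\tag{1.2}$$

This bound involves neither $f$ nor $U$, and it needs no strong monotonicity or other regularity. It is natural to ask *at how many solutions a single method can have such a guarantee*. Statisticians know a similar effect. Hodges' estimator is unusually accurate at one parameter value, and Le Cam [8] showed that points of superefficiency form a null set.

For nonexpansive mappings, the residual $\|x_n-Ux_n\|$ has rates which hold wherever the solution lies; see [9] and the recent optimality results [4, 17]. The distance to the solution behaves differently. For nonexpansive self-maps of a Euclidean ball of dimension at least two, no deterministic method reaches a prescribed small distance within a bounded number of evaluations; see Sikorski [14, 15]. This is the closest earlier result known to us. Related results concern the arbitrarily slow convergence of alternating projections [3] and the noncomputability of fixed points [12]. None of them says which locations of the solution are difficult.

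We answer this question for three meanings of a rate. The space is separable, the problems satisfy conditions A1–A5 below and have a unique solution $p\in K$, and methods access the data pointwise.

| The error bound may depend on | A method with such a bound on $K$ exists if and only if |
|---|---|
| $p$, and the problem through a constant factor | $K$ is covered by countably many lines |
| $p$ only | $K\setminus L$ is countable for some line $L$ |
| neither $p$ nor the problem | $K$ is bounded and $K\setminus L$ is finite for some line $L$, or $K$ is relatively compact with at most one accumulation point |

The methods proving sufficiency are deterministic, and they converge strongly on every solvable problem satisfying A1–A5. Necessity holds for randomized methods, already with $f\equiv0$ and firmly nonexpansive $U$. Thus the obstruction known for a ball is present on two non-collinear convergent sequences with different limits. We also show that, if $\dim H\ge2$, the origin is the only point at which a method that always converges to $p^\dagger$ can have a rate. In this respect (1.1) cannot be improved.

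Several of our tools are classical. The lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [11]. The passage from worst-case bounds to one slowly solved problem is in the spirit of Sikorski and Trojan [16]. The algorithms use the half-spaces of [1], bisection, and identification by enumeration [5].

Section 2 fixes the model. Section 3 presents the algorithms, and Section 4 shows that their sets of solutions cannot be enlarged. Section 5 returns to test problems.

## 2 Preliminaries

From now on $H\neq\{0\}$ is separable. Finite sets count as countable, a line is a one-dimensional affine subspace, and $\mathbb B(c,\rho)$ is a closed ball. We write

$$\operatorname{prox}_{g}(x)=\arg\min\{g(y)+\tfrac12\|y-x\|^2:\ y\in C\}.$$

Fix $c_1,c_2>0$. A *problem* is a triple $\Pi=(C,f,U)$ with $\Omega\ne\emptyset$ which satisfies the following conditions.

- A1. For $x,y\in C$, $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
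- A2. $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ for all $x,y,z\in H$.
- A3. For each $x\in H$, $f(x,\cdot)$ is convex and lower semicontinuous on $C$.
- A4. For each $y\in C$, $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.
- A5. $\|Ux-p\|\le\|x-p\|$ for $x\in H$ and $p\in Fix(U)$. Moreover, $x_k\rightharpoonup x$ and $x_k-Ux_k\to0$ imply $Ux=x$.

The second part of A5, demiclosedness, is used in [7, Lemma 8]. If $U$ is nonexpansive and has a fixed point, then $(H,0,U)$ is a problem [2].

**Lemma 1** ([7, Lemma 6, Theorem 1 and its proof]). *Let $0<\lambda<\min\{1/(2c_1),1/(2c_2)\}$.*

(i) *For $x\in H$, put $y=\operatorname{prox}_{\lambda f(x,\cdot)}(x)$ and $z=\operatorname{prox}_{\lambda f(y,\cdot)}(x)$. Then, for all $v\in C$,*

$$2\lambda f(y,v)\ge(1-2c_1\lambda)\|x-y\|^2+(1-2c_2\lambda)\|z-y\|^2+\|z-v\|^2-\|x-v\|^2.$$

(ii) *Suppose that $\lambda_n=\lambda$, $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\{\beta_n\}$ lies in a compact subset of $(0,1)$. Then the sequence (1.1) converges strongly to $p^\dagger$.*

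**Lemma 2** (ham sandwich theorem, [10, Section 3.1]). *For finite sets $A,B\subset\mathbb R^2$ there is a line such that each of its open sides contains at most half of the points of $A$ and at most half of the points of $B$.*

A *query* at $\xi\in H$ returns $U\xi$ and the whole function $f(\xi,\cdot)$. A *deterministic method* knows $C,c_1,c_2$. From its first $n$ answers it produces an approximation $x_n$ and the next query. No other restriction is placed on it. For example, one iteration of (1.1) takes three queries.

A *method* is a family of deterministic methods, indexed by the points $\omega$ of a probability space, whose queries and approximations are random variables for each problem. We put

$$E_n(\Pi,p)=\mathbb E\min\{1,\|x_n-p\|\},\qquad e_n(p)=\sup\{E_n(\Pi,p):\ \Pi\text{ has }\Omega=\{p\}\}.$$

For a method and a set $K\subset H$ we consider three properties, each stronger than the preceding one.

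- R1. For each $p\in K$ there is a positive sequence $r_n\to0$ such that $E_n(\Pi,p)=O(r_n)$ for every problem $\Pi$ with $\Omega=\{p\}$. The constant may depend on $\Pi$.
- R2. $e_n(p)\to0$ for each $p\in K$.
- R3. $\sup_{p\in K}e_n(p)\to0$.

By (1.2), the iteration (1.1) has R3 on $K=\{0\}$.

## 3 Algorithms and convergence analysis

With $\lambda$ and $z$ as in Lemma 1(i), define

$$Tx=\tfrac12(z+Uz),\qquad W(x)=\{v\in H:\ \|Tx-v\|\le\|x-v\|\}.$$

If $Tx\ne x$, then $W(x)$ is a closed half-space which does not contain $x$. All our algorithms compute, in the background,

$$w_0=0,\qquad w_j=\tfrac{j}{j+1}\,Tw_{j-1}\quad(j\ge1).$$

This is (1.1) with $\alpha_n=1/(n+2)$ and $\beta_n=(1-\alpha_n)/2$, so $w_j\to p^\dagger$.

We use the following *bisection* of a line or a nondegenerate closed segment $S$. Parametrize a segment affinely by $\varphi:[0,1]\to S$, and a line by $\varphi(\theta)=c+v\tan\theta$ with $|\theta|<\pi/2$. Put $S_0=S$. If $S_i\ne\emptyset$, let $m_i$ be the image under $\varphi$ of the midpoint of $\varphi^{-1}(S_i)$, and set

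$$S_{i+1}=\{m_i\}\ \text{ if }Tm_i=m_i,\qquad S_{i+1}=S_i\cap W(m_i)\ \text{ otherwise}.$$

We call $S_i$ the *remainder* and $m_i$ its *centre*. An empty remainder stays empty.

The algorithms proceed in stages $j=1,2,\dots$, and stage $j$ ends with an output $u_j$. To *test* a point $q$ means to check whether $Tq=q$, in which case the test *succeeds*.

**Algorithm 1** (for a sequence of segments $S^1,S^2,\dots$). Start with $k=1$ and with all segments unmarked. At stage $j$:

*Step 1.* Compute $w_j$ and make one bisection step on $S^k$. If the remainder becomes empty, replace $k$ by $k+1$.

*Step 2.* If the remainder of $S^k$ lies in $\mathbb B(w_j,1/k)$, mark $S^k$ permanently.

*Step 3.* Let $u_j$ be the centre of that remainder if $S^k$ is marked, and let $u_j=w_j$ otherwise.

**Algorithm 2** (for a line $L$ and points $q_1,q_2,\dots$). At stage $j$:

*Step 1.* Compute $w_j$, test $q_j$, and make one bisection step on $L$.

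*Step 2.* If a test has succeeded so far, let $u_j$ be the first successful point. Otherwise let $u_j$ be the centre of the remainder if the remainder is nonempty and bounded, and let $u_j=w_j$ if it is not.

**Algorithm 3** (for a convergent sequence $q_j\to q$). Put $\rho_j=\sup_{i>j}\|q_i-q\|$ and begin by testing $q$. At stage $j$:

*Step 1.* Compute $w_j$ and test $q_j$.

*Step 2.* If a test has succeeded so far, let $u_j$ be the first successful point. Otherwise let $u_j=q$ if $\|Tq-q\|\le2\rho_j$, and let $u_j=w_j$ if not.

A stage takes at most nine queries, and the approximation $x_n$ is the latest output. It therefore suffices to estimate the errors of $u_j$.

**Theorem 1.** *For every problem, the outputs of each of Algorithms 1–3 converge strongly to a point of $\Omega$. Moreover:*

(i) *Algorithm 1 has R1 on $\bigcup_kS^k$, with $\|u_j-p\|=O(2^{-j})$.*

(ii) *Algorithm 2 has R2 on $L\cup\{q_1,q_2,\dots\}$. It has R3 on the union of any bounded subset of $L$ with finitely many of the $q_j$.*

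(iii) *Algorithm 3 has R3 on $\{q,q_1,q_2,\dots\}$, with $\|u_j-p\|\le\rho_j$.*

Two lemmas prepare the proof.

**Lemma 3.** *We have $\Omega\subset W(x)$ for every $x$. If $v_i\to v$ and $v_i-Tv_i\to0$, then $v\in\Omega$. In particular, $Fix(T)=\Omega$.*

*Proof.* Let $p\in\Omega$. Then $f(y,p)\le0$ by A1. Lemma 1(i) and A5 give

$$\|Tx-p\|^2\le\|z-p\|^2-\tfrac14\|z-Uz\|^2\le\|x-p\|^2-\kappa\big(\|x-y\|^2+\|y-z\|^2+\|z-Uz\|^2\big),$$

where $\kappa=\min\{1-2c_1\lambda,\,1-2c_2\lambda,\,1/4\}>0$. This proves the first claim.

Now take $x=v_i$, with associated points $y_i,z_i$. The same inequality shows that $y_i\to v$, $z_i\to v$ and $z_i-Uz_i\to0$. Hence $v\in C$, and $Uv=v$ by A5. Passing to the limit in Lemma 1(i) and using A4, we get $v\in EP(f,C)$.

A constant sequence shows that $Fix(T)\subset\Omega$. The reverse inclusion follows from $p\in W(p)$. ∎

**Lemma 4.** *In the bisection of $S$, the interval $\varphi^{-1}(S_i)$ has length at most $\pi2^{-i}$. If $S$ meets $\Omega$, then so does every $S_i$. If every $S_i$ is nonempty and some $S_i$ is bounded, then the remainders shrink to a point of $\Omega$.*

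*Proof.* The closed convex set $S_{i+1}\subset S_i$ either equals $\{m_i\}$ or omits $m_i$. This gives the bound on the length. The second claim follows from Lemma 3.

Under the last hypothesis the remainders are eventually compact, and they shrink to a point $v$. Since $v\in W(m_i)$, we have $\|Tm_i-v\|\le\|m_i-v\|\to0$. Lemma 3 gives $v\in\Omega$. ∎

**The proof of Theorem 1.** (i) Suppose first that $k$ is eventually constant. If the last segment is marked at some stage, then $u_j$ converges to a point of $\Omega$ by Lemma 4. If it is never marked, then $u_j=w_j$ for large $j$.

Suppose next that $k\to\infty$. An output produced while $S^k$ is current either equals $w_j$ or lies within $1/k$ of some $w_i$ with $i\ge k-1$. Hence $u_j\to p^\dagger$.

Now let $\Omega=\{p\}$ with $p\in\bigcup_kS^k$. By Lemma 4 the algorithm leaves every segment which omits $p$, and it stays on the first segment containing $p$. The remainders shrink to $p$ and $w_j\to p$, so this segment is eventually marked. From then on $\|u_j-p\|=O(2^{-j})$.

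(ii) If a test succeeds, the outputs are eventually equal to a solution. Suppose that none does. If the remainders are eventually empty, or always unbounded, then $u_j=w_j$ for large $j$. In the remaining case Lemma 4 applies. This proves convergence.

Let $\Omega=\{p\}$. If $p=q_i$, then $u_j=p$ for $j\ge i$. If $p\in L$, then $\varphi^{-1}(S_j)$ contains $\varphi^{-1}(p)$ and has length at most $\pi2^{-j}$. The map $\varphi$ is Lipschitz on compact subintervals. Hence there are $j_0$ and $M$, depending only on $\varphi$ and a bound for $\|p\|$, such that $S_j$ is bounded and $\|u_j-p\|\le M2^{-j}$ for $j\ge j_0$. Both rate statements follow.

(iii) If no test ever succeeds, then $Tq\ne q$, and so $u_j=w_j$ for large $j$. Thus the outputs always converge to a solution.

Let $\Omega=\{p\}$ with $p\in\{q,q_1,q_2,\dots\}$. If a test has succeeded by stage $j$, then $u_j=p$. Otherwise $p=q_i$ for some $i>j$, and Lemma 3 gives $\|Tq-q\|\le2\|q_i-q\|\le2\rho_j$. Therefore $u_j=q$ and $\|u_j-p\|\le\rho_j$. ∎

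## 4 Optimality of the algorithms

In this section an arbitrary, possibly randomized, method is fixed.

**Theorem 2.** (i) *There is a set $G$, covered by countably many lines, with the following property. For every $p\notin G$ and every positive sequence $r_n\to0$, there is a firmly nonexpansive $U$ with $Fix(U)=\{p\}$ such that $\Pi=(H,0,U)$ satisfies*

$$\limsup_{n\to\infty}E_n(\Pi,p)/r_n=\infty.\tag{4.1}$$

(ii) *There is a line which contains all but countably many of the points $p$ with $e_n(p)\to0$.*

(iii) *If the method has R3 on $K$, then $K$ is relatively compact. Moreover, either $K$ has at most one accumulation point, or $K\setminus L$ is finite for some line $L$.*

A line is a countable union of segments. A relatively compact set with at most one accumulation point consists of terms of a convergent sequence. Hence Theorems 1 and 2 together prove the three equivalences in the table of Section 1.

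**Theorem 3.** *Let $\dim H\ge2$. Suppose that $x_n$ converges in probability to $P_{Fix(U)}(0)$ on every problem $(H,0,U)$ with $U$ firmly nonexpansive. Then, for every $p\ne0$ and every positive sequence $r_n\to0$, relation (4.1) holds for some such problem with $Fix(U)=\{p\}$.*

The proofs need a family of mappings which reveal their fixed points only gradually. From now on $C=H$ and $f\equiv0$, so an answer is just a value of $U$.

A *chain* is a finite or infinite sequence $\sigma=((D_j,\mu_j))_j$, where $D_1\supset D_2\supset\cdots$ are nonempty bounded closed convex sets and $\frac12\ge\mu_1\ge\mu_2\ge\dots>0$. Put

$$h_\sigma(y)=\sup_j\mu_j\,d(y,D_j)^2,\qquad U_\sigma=\operatorname{prox}_{h_\sigma},\qquad D(\sigma)=\bigcap_jD_j.$$

For the empty chain let $h_\sigma=0$ and $D(\sigma)=H$.

The function $h_\sigma$ is convex, continuous and nonnegative, and its zero set is the nonempty set $D(\sigma)$. Hence $U_\sigma$ is firmly nonexpansive and $Fix(U_\sigma)=D(\sigma)$; see [2]. We write $E_n(\sigma,p)$ for the error on the problem $(H,0,U_\sigma)$. The notation $\tau\succeq\sigma$ means that $\sigma$ is an initial part of $\tau$, possibly all of it.

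**Lemma 5.** *Let $\sigma$ be a finite chain with last entry $(D,\mu)$, and let $\delta>0$. Let $\sigma'$ be obtained by appending $(D,\eta)$, where*

$$0<\eta\le\mu\,(1+2\operatorname{diam}D/\delta)^{-2}.$$

*Then $U_\tau x=U_\sigma x$ whenever $\tau\succeq\sigma'$ and $d(x,D)\ge\delta$.*

*Proof.* Put $y=U_\sigma x$. The vector $x-y\in\partial h_\sigma(y)$ is a convex combination of the vectors $2\mu_j(y-P_{D_j}y)$, each of norm at most $d(y,D)$. Hence $\delta\le d(x,D)\le2d(y,D)$.

Every entry $(D',\mu')$ of $\tau$ beyond $\sigma$ therefore satisfies

$$\mu'd(y,D')^2\le\eta\,\big(d(y,D)+\operatorname{diam}D\big)^2\le\mu\,d(y,D)^2\le h_\sigma(y).$$

So $h_\tau(y)=h_\sigma(y)$, while $h_\tau\ge h_\sigma$ everywhere. Thus $y$ also minimizes $h_\tau+\frac12\|\cdot-x\|^2$. ∎

Let $\sigma$ be finite and $Z\subset D(\sigma)$. We say that $\sigma$ *freezes $n$ queries on an event $\mathcal E$, relative to $Z$*, if for each $\omega\in\mathcal E$ the first $n$ queries and answers are the same for all $U_\tau$ with $\tau\succeq\sigma$ and $Z\subset D(\tau)$. On $\mathcal E$, the approximation $x_n$ and the next query are then also the same for all these mappings. Every finite chain freezes $0$ queries on the whole probability space.

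**Lemma 6.** *Suppose that $\sigma$ freezes $n$ queries on $\mathcal E$, relative to $Z$. Let $Q_1,\dots,Q_m\subset D(\sigma)$ be nonempty bounded closed convex sets containing $Z$, such that the sets $Q_i\setminus Z$ are pairwise disjoint. Then, for some $i$, one can append two entries with the set $Q_i$ and rational weights so that the new chain freezes $n+1$ queries, relative to $Z$, on an event of probability at least $\mathbb P(\mathcal E)-2/m$.*

*Proof.* Let $\xi$ be query number $n+1$ in the run on $U_\sigma$. Choose $i$ with $\mathbb P(\xi\in Q_i\setminus Z)\le1/m$. Then choose $\delta>0$ with $\mathbb P(0<d(\xi,Q_i)<\delta)\le1/m$.

Append $(Q_i,\mu)$ with any permitted rational weight $\mu$, and then $(Q_i,\eta)$ with a rational $\eta$ as in Lemma 5. Remove the two events above from $\mathcal E$. On what is left, either $\xi\in Z$ or $d(\xi,Q_i)\ge\delta$. In the first case the answer is $\xi$ for every extension under consideration. In the second case the answer is the same for every extension by Lemma 5. ∎

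We now turn to geometry. A set $K$ is *$\varepsilon$-branching* if for every $k$ there are finite sets $F_s\subset K$, indexed by the binary words $s$ of length at most $k$, such that:

- $\operatorname{diam}F_s\ge\varepsilon$ for every $s$;
- for each word $s$ of length less than $k$, the sets $F_{s0}$ and $F_{s1}$ are contained in $F_s$ and lie on opposite open sides of a closed hyperplane.

**Lemma 7.** (i) *An infinite set whose points have mutual distances at least $\varepsilon$ is $\varepsilon$-branching.*

(ii) *Let $A$ and $B$ be infinite sets at distance at least $\varepsilon$ from each other. If $(A\cup B)\setminus L$ is infinite for every line $L$, then $A\cup B$ is $\varepsilon$-branching.*

*Proof.* (i) Order $2^{k+1}$ of the points by a continuous linear functional which is injective on them, and halve the list $k$ times.

(ii) We first find, for any $M$, subsets $A'\subset A$ and $B'\subset B$ with $M$ points each such that

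$$\text{no line contains two points of }A'\text{ and two points of }B'.\tag{4.2}$$

Suppose that some line contains infinitely many points of one of the sets $A,B$ and omits infinitely many points of the other. Then we take one subset on this line and the other off it.

Otherwise no line contains infinitely many points of $B$. Indeed, such a line would contain all but finitely many points of $A$, and then also all but finitely many points of $B$, contrary to the hypothesis. In this case we choose $A'$ arbitrarily, and choose $B'$ off the finitely many lines through two points of $A'$.

Next let $M=2t+2$. We claim that some hyperplane has at least $t$ points of $A'$ and $t$ points of $B'$ on each open side. A generic linear map from the span of $A'\cup B'$ to $\mathbb R^2$ is injective on $A'\cup B'$ and keeps non-collinear triples non-collinear. So we may work in the plane.

Take the line $\Lambda$ from Lemma 2. By (4.2), one of the two sets, say $B'$, has at most one point on $\Lambda$. Each open side of $\Lambda$ then contains at least $t$ points of $B'$. Let the two sides contain $k_+$ and $k_-$ points of $A'$, where $k_\pm\le t+1$. Choose a point of $\Lambda\setminus(A'\cup B')$ which divides $A'\cap\Lambda$ into groups of $t+1-k_+$ and $t+1-k_-$ points. A small rotation of $\Lambda$ about this point, in the appropriate direction, leaves exactly $t+1$ points of $A'$ on each side. It does not change the side of any point off $\Lambda$. This proves the claim.

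Property (4.2) passes to subsets. Starting from $M=3\cdot2^k-2$, we can therefore split $k$ times and keep a point of $A$ and a point of $B$ in every resulting set. ∎

Fix a countable dense subset of $H$. Call a closed ball *rational* if its centre lies in this subset and its radius is a positive rational number. A finite chain is *rational* if its weights are rational and its sets are finite intersections of rational balls. The empty chain is included. There are countably many rational chains.

For a rational chain $\sigma$ and $p\in\operatorname{int}D(\sigma)$, define

$$\ell_n(\sigma,p)=\sup_\tau\ \inf\{E_n(\tau',p):\ \tau'\succeq\tau,\ D(\tau')=\{p\}\},$$

where the supremum is over the rational chains $\tau\succeq\sigma$ with $p\in\operatorname{int}D(\tau)$. Appending the set $\{p\}$ to $\tau$ shows that the infimum is over a nonempty family and that

$$\ell_n(\sigma,p)\le e_n(p).\tag{4.3}$$

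**Lemma 8.** *Let $\sigma$ be rational, let $0<\varepsilon\le1$, and let $K\subset\operatorname{int}D(\sigma)$ be $\varepsilon$-branching. Then for each $n\ge1$ there is $p\in K$ with $\ell_n(\sigma,p)\ge\varepsilon/8$.*

*Proof.* Choose $m=2^k\ge4n$, and take sets $F_s$ as above for words of length at most $nk$.

Two finite sets on opposite open sides of a hyperplane lie in the interiors of two disjoint rational balls. To see this, take two large balls tangent to the hyperplane at the same point, shrink them slightly, and perturb their centres and radii. Let $B_{s0},B_{s1}$ be such balls for $F_{s0},F_{s1}$. Put

$$Q_\emptyset=D(\sigma),\qquad Q_{si}=Q_s\cap B_{si}\quad(i=0,1).$$

Then $F_s\subset\operatorname{int}Q_s$, and the $m$ descendants of $Q_s$ lying $k$ levels below it are pairwise disjoint.

Apply Lemma 6 $n$ times with $Z=\emptyset$, descending $k$ levels each time. We obtain a rational chain $\tau\succeq\sigma$, with $D(\tau)=Q_s$ for some $s$, which freezes $n$ queries on an event $\mathcal E$ of probability at least $1-2n/m\ge1/2$.

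Choose $a,b\in F_s$ with $\|a-b\|\ge\varepsilon$. On $\mathcal E$ the point $x_n$ is the same for all extensions of $\tau$, and it is at distance at least $\varepsilon/2$ from $a$ or from $b$. Hence one of these two points, call it $p$, satisfies

$$\mathbb P\big(\mathcal E\cap\{\|x_n-p\|\ge\varepsilon/2\}\big)\ge\tfrac14.$$

Thus $E_n(\tau',p)\ge\varepsilon/8$ for all $\tau'\succeq\tau$. ∎

**Lemma 9.** *For a rational chain $\sigma$, put*

$$G_\sigma=\{p\in\operatorname{int}D(\sigma):\ \ell_n(\sigma,p)\to0\}.$$

*Then $G_\sigma\setminus L$ is countable for some line $L$.*

*Proof.* Suppose not. In a separable metric space, all but countably many points of a set are condensation points of that set. So $G_\sigma$ has three non-collinear condensation points. For small $\varepsilon\in(0,1]$, the balls of radius $\varepsilon$ about them have mutual distances at least $\varepsilon$, and no line meets all three balls.

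The sets

$$G^N=\{p\in G_\sigma:\ \ell_n(\sigma,p)<\varepsilon/8\text{ for all }n\ge N\}$$

increase to $G_\sigma$. Hence, for some $N\ge1$, each of the three balls contains infinitely many points of $G^N$. Let $A$ be the part of $G^N$ in the first two balls, and let $B$ be its part in the third. By Lemma 7(ii), $A\cup B$ is $\varepsilon$-branching. Lemma 8 with $n=N$ now contradicts the definition of $G^N$. ∎

**The proof of Theorem 2.** (i) Let $G$ be the union of the sets $G_\sigma$ over all rational chains. By Lemma 9 it is covered by countably many lines.

Fix $p\notin G$ and $\{r_n\}$. Let $\sigma_0$ be the empty chain and $n_0=0$. Suppose that $\sigma_{k-1}$ is rational and $p\in\operatorname{int}D(\sigma_{k-1})$. Since $p\notin G_{\sigma_{k-1}}$, there is $n_k>n_{k-1}$ with $\ell_{n_k}(\sigma_{k-1},p)>kr_{n_k}$. So there is a rational $\tau\succeq\sigma_{k-1}$, with $p\in\operatorname{int}D(\tau)$, such that

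$$E_{n_k}(\tau',p)>kr_{n_k}\quad\text{whenever }\tau'\succeq\tau\text{ and }D(\tau')=\{p\}.\tag{4.4}$$

Form $\sigma_k$ by appending to $\tau$, with a rational weight, the intersection of $D(\tau)$ with a rational ball of diameter at most $1/k$ having $p$ in its interior.

The union $\sigma_\infty$ of these chains has $D(\sigma_\infty)=\{p\}$. It satisfies (4.4) for every $k$, and (4.1) follows.

(ii) This follows from (4.3) and Lemma 9, applied to the empty chain.

(iii) By (4.3) and Lemma 8, $K$ is not $\varepsilon$-branching for any $\varepsilon\in(0,1]$. Lemma 7(i) shows that $K$ is totally bounded, hence relatively compact.

Suppose that $K$ has two accumulation points $p\ne q$, and let $L$ be the line through them. Suppose also that $K\setminus L$ is infinite. It then has an accumulation point $r$, and by symmetry we may assume $r\ne q$. For small $\varepsilon$, the infinite sets

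$$A=K\cap\big(\mathbb B(p,\varepsilon)\cup\mathbb B(r,\varepsilon)\big),\qquad B=K\cap\mathbb B(q,\varepsilon)$$

are at distance at least $\varepsilon$. A line containing all but finitely many of their points would contain $p$ and $q$, and so would equal $L$. This is impossible by the choice of $r$. Hence Lemma 7(ii) shows that $K$ is $\varepsilon$-branching, a contradiction. ∎

**The proof of Theorem 3.** Fix $p\ne0$. Call a nondegenerate triangle $\operatorname{conv}\{p,a,b\}$ *inward* if $\langle p,a-p\rangle<0$ and $\langle p,b-p\rangle<0$. Such triangles exist because $\dim H\ge2$. Choosing $m$ disjoint nondegenerate closed subsegments of the base $[a,b]$ gives $m$ inward subtriangles, any two of which meet only at $p$.

Let $\sigma$ be a finite chain ending with an inward triangle. We claim that there is $c>0$ such that, for all large $n$, some finite $\tau_n\succeq\sigma$ ending with an inward triangle satisfies

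$$E_n(\tau',p)\ge c\quad\text{whenever }\tau'\succeq\tau_n\text{ and }D(\tau')=\{p\}.\tag{4.5}$$

Put $\tau_0=\sigma$. Obtain $\tau_{n+1}$ from $\tau_n$ by Lemma 6, with $Z=\{p\}$ and $m=2^{n+4}$ inward subtriangles as above. The total loss of probability is at most $1/4$. So $\tau_n$ freezes $n$ queries, relative to $\{p\}$, on an event $\mathcal E_n$ of probability at least $3/4$.

Let $\tau_\infty$ be the union of the $\tau_n$. The nested bases have a common point $a_\infty$, and $\langle p,a_\infty-p\rangle<0$. Since $D(\tau_\infty)$ contains $[p,a_\infty]$, its minimum-norm point is at some distance $d>0$ from $p$.

By hypothesis, the run on $U_{\tau_\infty}$ satisfies $\mathbb P(\|x_n-p\|\ge d/2)\ge3/4$ for all large $n$. On $\mathcal E_n$ this run gives the same $x_n$ as the run on any $U_{\tau'}$ in (4.5). So the claim holds with $c=\frac12\min\{1,d/2\}$.

Now start from a chain $\sigma_0$ consisting of one inward triangle, with $n_0=0$. Given $\sigma_{k-1}$, apply the claim to it and choose a large $n_k>n_{k-1}$ with $c>kr_{n_k}$. Form $\sigma_k$ by appending to $\tau_{n_k}$ its last triangle, contracted towards $p$ so that the diameter is at most $1/k$. The contracted triangle is again inward. The union of the chains $\sigma_k$ has fixed point set $\{p\}$, and (4.5) gives (4.1). ∎

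**Remark 1.** Theorem 3 applies to (1.1). It also applies to Halpern's iteration [6] and to the projection method of [1], when these are anchored at $0$. It explains why Theorem 1 asserts convergence to a solution and not necessarily to $p^\dagger$.

**Remark 2.** In finite dimensions the lower bounds also hold for the equilibrium problem alone, that is, with $U=I$. Take

$$f(x,y)=2\min\{c_1,c_2\}\,\langle x-U_\sigma x,\,y-x\rangle .$$

Since $I-U_\sigma$ is monotone and nonexpansive, $f$ satisfies A1–A4. Its solution set is $D(\sigma)$, and a query at $\xi$ reveals exactly $U_\sigma\xi$.

## 5 Test problems

The following examples are worked out exactly and involve no numerical experiments.

**Example 1.** In $\mathbb R^2$ the three properties are distinct.

- The set $\{(i,1/j):\ i\in\{0,1\},\ j\ge1\}$ admits R2 but not R3.
- Two crossing segments admit R1 but not R2.
- A circular arc does not admit R1, since a line meets it in at most two points.

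**Example 2.** In $\mathbb R^m$ with $m\ge2$, let $K$ consist of all rational points and all multiples of $(1,\dots,1)$. These are typical choices for a planted solution. Algorithm 2 solves every problem with a unique solution in $K$ in finitely many stages or at a geometric rate, with bounds depending only on that solution. On the other hand, for any method, the set $G$ in Theorem 2 has Lebesgue measure zero. Good guarantees on such test problems therefore imply no rate at a typical solution.

**Example 3.** The third experiment in [7] takes place in $\ell_2$ with $C=\mathbb B(0,1)$ and

$$f(x,y)=\|y\|^2+2\langle x,y\rangle-3\|x\|^2 .$$

The relaxed mapping used there is $x\mapsto x/2$. The parameters are $\lambda_n=2/5$, $\alpha_n=(n+1)^{-s}$ with $0<s\le1$, and $\beta_n=(1-\alpha_n)/2$.

Translate the problem by a vector $p$ with $\|p\|\le1$, and start in the translated ball. Then $y_n-p=\frac19(x_n-p)$ and $z_n-p=\frac{41}{81}(x_n-p)$, so (1.1) becomes

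$$x_{n+1}-p=\tfrac{41}{108}(1-\alpha_n)(x_n-p)-\alpha_np .$$

The iterates stay in the translated ball. For $p=0$ the convergence is geometric, and a smaller $s$ gives a smaller factor at every step $n\ge1$. For $p\ne0$, dividing by $\alpha_{n+1}$ and using $\alpha_n/\alpha_{n+1}\to1$ gives

$$\|x_n-p\|\sim\tfrac{108}{67}\,\|p\|\,(n+1)^{-s}.$$

Thus every nonzero translation of this kind destroys the geometric rate and reverses the ranking of the exponents.

## 6 Conclusions

For problems satisfying A1–A5 in a separable Hilbert space, and for methods with pointwise access to the data, we have characterized the sets of unique solutions on which each of three kinds of convergence rate is possible. Even the weakest kind is confined to countably many lines, and randomization does not enlarge any of the three classes.

Algorithms 1–3 use exact comparisons. They serve to prove sharpness and are not proposed as practical solvers. In dimension at least two, among the methods which always return the minimum-norm solution, the iteration (1.1) already has a rate at the only point where one is possible.
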